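# Simulating Every Polylogarithmic-Round LOCAL Algorithm in $(\log n)^{o(1)}$ Awake Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sleeping model, a node pays only for the rounds in which it is awake. Dufoulon, Moses Jr., and Pandurangan showed that a maximal independent set (MIS) of an $n$-node graph can be found with $O(\log\log n)$ worst-case awake complexity, far below its round complexity. Their argument uses special properties of greedy MIS. For an arbitrary problem with a polylogarithmic-round LOCAL algorithm, the best bound we know of is $O(\log n)$, which is also the cost of learning the entire graph.

We show that locality alone gives a much smaller bound. Our algorithms are randomized (Monte Carlo), send messages of unbounded size, and run for polynomially many rounds. On every graph, with high probability, all nodes learn their entire radius-$T$ neighborhoods with worst-case awake complexity
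$$(\log T+\log\log n)^{O(\sqrt{\log\log n})}.$$
Thus every polylogarithmic-round LOCAL algorithm can be simulated exactly with awake complexity $(\log n)^{o(1)}$. In the same model, we solve every problem in the class O-LOCAL of sequential greedy problems with $O(\log\log n)$ awake complexity. The previous bound for that class, which is deterministic, was $O(\sqrt{\log n}\log^*n)$.

## 1 Introduction

### 1.1 The Neighborhood Collection Problem

A $T$-round algorithm in the LOCAL model computes each node's output from the topology, inputs and random bits within distance $T$. All such algorithms therefore reduce to one task, *$T$-neighborhood collection*, in which every node must learn this information.

The central case is $T=\operatorname{polylog}n$. It includes MIS and coloring of a graph and of its constant powers, maximal matching, network decomposition, and $(1+\varepsilon)$-approximation of covering and packing problems for fixed $\varepsilon$ [13, 18, 20].

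### 1.2 Awake Complexity

Flooding collects $T$-neighborhoods but keeps every node awake for $T$ rounds. Alternatively, nodes can build a spanning tree and learn the whole graph in $O(\log n)$ awake rounds [5]. On a path, moving a message over distance $T$ requires $\Omega(\log T)$ awake rounds [6]. For $T=\operatorname{polylog}n$, these upper and lower bounds are exponentially far apart.

The MIS algorithm of [10] lies at the lower end of this range. It relies on the fact that a node passes information along only after fixing its own output. In neighborhood collection, a node may have to relay for many others, each at a different time.

### 1.3 Model and Complexity Measures

The network is a connected $n$-node graph $G$. Nodes know $n$ and have private random bits and distinct identifiers from a polynomial range. Rounds are synchronous, and message size and local computation are unrestricted.

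In the *sleeping LOCAL model* [5, 7], an awake node chooses the next round in which it will be awake. A message is delivered only if both endpoints are awake. The *awake complexity* is the maximum number of awake rounds of any node. The *round complexity* counts all rounds.

"With high probability" (w.h.p.) means with probability $1-n^{-\gamma}$, for any desired constant $\gamma$. Our nodes stop if they exceed the stated budgets, so a failure affects only correctness.

### 1.4 Our Contributions

We address the following question.

> *Does every problem with a polylogarithmic-round LOCAL algorithm have awake complexity far below $\log n$?*

The answer is yes.

**Theorem 1.** *For every $T\ge1$, a Monte Carlo algorithm in the sleeping LOCAL model solves $T$-neighborhood collection at all nodes w.h.p., with awake complexity $(\log T+\log\log n)^{O(\sqrt{\log\log n})}$ and round complexity $\operatorname{poly}(n)$.*

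For $T=\operatorname{polylog}n$, the bound is $2^{O(\sqrt{\log\log n}\,\log\log\log n)}=(\log n)^{o(1)}$. It applies to all the problems in Section 1.1, with no restriction on degrees. Given a polylogarithmic bound on the diameter, it also applies to global problems such as leader election and minimum spanning tree.

For greedy problems, a shorter argument gives the bound that [10] obtained for MIS. The class O-LOCAL [5] consists of the problems that can be solved along any acyclic orientation, with each node deciding from the nodes it can reach.

**Theorem 2.** *Every O-LOCAL problem has a Monte Carlo algorithm in the sleeping LOCAL model that succeeds w.h.p., with awake complexity $O(\log\log n)$ and round complexity $O(n\log^5n)$.*

## 2 Related Work and Comparison

**General results.** Barenboim and Maimon [5] gave deterministic bounds of $O(\log n)$ for all decidable problems and $O(\log\Delta+\log^*n)$ for O-LOCAL, where $\Delta$ is the maximum degree. Balliu, Fraigniaud, Olivetti and Rabie [3] obtained $O(\sqrt{\log n}\log^*n)$ for O-LOCAL, using unbounded messages and polynomially many rounds. These are the closest results to ours. Theorem 2 improves the last bound exponentially by using randomness. Theorem 1 also covers problems outside O-LOCAL, such as distance-2 coloring.

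**Specific problems.** Awake complexity $O(\log\log n)$ is known for MIS [10, 14] and $(\Delta+1)$-coloring [9]. Ji, Pai and Pemmaraju [16] obtain an expected $O(\log\Delta)$-approximation of minimum dominating set with $O(\log\Delta)$ awake rounds. The algorithms of [10, 14, 16] use small messages and polylogarithmically many rounds, which ours do not. Large messages are necessary for Theorem 1: triangle enumeration has constant locality but needs polynomial awake complexity in CONGEST [11]. Generic energy-saving simulations have also been studied in radio networks [8].

**Borrowed techniques.** We use the virtual binary tree and low-energy spanning trees of [1, 5, 10], shattering [4], and ball growing [2]. We also use geometric priorities as in [18], a sampled hierarchy in the spirit of [22], and Linial's method of choosing a color from a set [17]. Random samples of awake nodes serve as estimators in [16], and building each distance scale from the previous one appears in [15].

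## 3 High-level Overview and Techniques

We solve a routing problem. Given many overlapping trees, we find wake-up times that let all nodes of each tree hear from one another. For Theorem 1, these are the depth-$T$ BFS trees around all nodes. Suppose each tree has at most $c$ nodes and each node lies in at most $c$ trees. We reduce $c$ to $c^{O(1/k)}$ in two steps.

**Procedure Thin** reduces the overlap, at the price of larger trees. Sparse random samples of trees pass tokens through $O(\log n)$ layers, and each token survives a layer with probability $1/2$. If many distinct tokens are near a tree, one of them survives. So only a few are nearby in the last layer in which the tree sees any. This lets us separate the trees into those near a few shared backbones and those whose neighborhoods grow slowly. Both kinds can be handled with trees of small overlap.

**Procedure Split** reduces the size without increasing the overlap. It cuts each tree into small segments and gives them times that increase toward the root. There are $O(\log n)$ times, but each node receives only $O(\log\log n)$ of them over all its trees.

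Both steps use the virtual binary tree as a *rounding rule*. Each tree proposes an interval of acceptable values, and we arrange that the intervals at a node share a point. Taking the highest vertex of the virtual tree in each interval then yields few distinct values at that node.

Sampling occasionally overloads a node. The affected trees shatter, and we handle them separately. This is why the guarantee holds at every node.

Each level of recursion multiplies the cost by a polynomial in $\log T+\log\log n$ and adds a term polynomial in $k$. We choose $k\approx2^{\sqrt{\log\log n}}$.

## 4 Preliminaries: Notation and Randomized Techniques

### 4.1 Notation

We assume $n$ is sufficiently large. Let $L=\lceil C\log n\rceil$ for a large constant $C$, and let $q=\lceil\log(L+2)\rceil=O(\log\log n)$. All union bounds over the whole execution involve polynomially many events, so failure probability $\operatorname{poly}(n)2^{-L}$ is negligible.

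**Schedules.** A *schedule* gives each node a set of rounds in which it wakes and sends everything it knows. Its *load* is the largest size of these sets. Node $x$ *reaches* $y$ if the information of $x$ arrives at $y$. Reversing time reverses this relation. We write $SS'$ for $S$ followed by $S'$. A schedule *serves* a tree if all its nodes reach one another, by any routes.

**Families.** A *family* is a collection of named rooted trees in $G$. Each node knows its parent and depth in every tree containing it. The *congestion* is the maximum number of trees containing one node. A *$c$-family* has congestion at most $c$ and at most $c$ nodes per tree. All our families have polynomially many trees. A tree's random bits are drawn by its root, and ties are broken by names.

The *conflict graph* $H(\mathcal F)$ joins two trees of $\mathcal F$ if they share a node. In a $c$-family, its radius-$j$ balls contain at most $c^{2j}$ trees.

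**Virtual rounds.** A *virtual round* is one execution of a schedule serving $\mathcal F$. It simulates a LOCAL round on $H(\mathcal F)$. Until Section 6, we assume virtual rounds are available. A procedure has *cost* $y$ if it uses at most $y$ virtual rounds and $y$ further awake rounds per node. All our procedures, and the schedules they return, wake only nodes of $\mathcal F$.

**Classes.** We often partition a subfamily into *classes*. Then $B_j(P)$ is the radius-$j$ ball around $P$ in the subgraph of $H(\mathcal F)$ induced by the class of $P$. A node *meets* a class if it lies in one of its trees.

**Observation 3.** *Consider a set of paths of length at most $j$ within one class, each containing a tree through the node $w$. There is a starting tree $P$ of one of them such that all the paths end in $B_{j+1}(P)$.*

*Proof.* Choose the path on which a tree through $w$ occurs earliest, at position $i_0$, and let $P$ be its start. Any other path has such a tree at a position $i\ge i_0$. Its end is within distance $i_0+1+(j-i)\le j+1$ of $P$. ∎

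### 4.2 Tail Bounds

Let $X$ be a sum of independent indicators with mean $\mu$. We use the following standard bounds [19]:

- $\Pr[X\ge y]\le2^{-y}$ for $y\ge6\mu$, and $\Pr[X\ge y]\le\mu^y$ for integers $y\ge1$.
- $\Pr[X=0]\le e^{-\mu}$ and $\Pr[X\le\mu/2]\le e^{-\mu/8}$.

### 4.3 Known Procedures

**Fact 4** ([5]; see [3, Lemma 6]). *Suppose a rooted forest has polynomially bounded integer labels that decrease toward the roots, and each node knows its own and its parent's label. Then a convergecast and a broadcast serve its trees with load $O(1)$. Using depths as labels, a family of congestion $m$ is served with load $O(m)$.*

**Fact 5** ([1, Theorem 4], [3, Lemma 7]). *Suppose a connected subgraph is partitioned into at most $m$ such trees, with $m$ known. A rooted spanning tree of the subgraph, with depths, can be computed in $O(\log m)$ awake rounds and $\operatorname{poly}(n)$ rounds.*

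**Fact 6** ([12, 21]). *In a graph with $\operatorname{poly}(n)$ vertices, $O(\log\log n)$ LOCAL rounds suffice to find, w.h.p., an independent set within distance $O(\log\log n)$ of every vertex.*

### 4.4 Shattering

The cost in the next lemma does not depend on the degree of the conflict graph.

**Lemma 7 (Cleanup).** *Suppose closed neighborhoods in $H=H(\mathcal F)$ have size at most $D$, where $D\ge2$, and let $R\ge1$. Suppose each tree is* bad *with probability at most $D^{-10R}$, as determined by the independent random bits of the trees within distance $R$. Then, w.h.p. and at cost $O(Rq)$, we can compute a schedule of load $O(1)$ serving all bad trees.*

*Proof.* Let $J$ join two bad trees if their distance in $H$ is at most $2R$. Apply Fact 6 to $J$, and call the selected trees *rulers*. Let $Y$ consist of the trees within distance $R$ of a bad tree. Every edge of $J$ corresponds to a path inside $Y$. So each $P\in Y$ has distance $d(P)=O(Rq)$ from the rulers in $H[Y]$.

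We claim that w.h.p. each component of $H[Y]$ has fewer than $L$ rulers. Extend its rulers to a maximal $J$-independent set of its bad trees. Every tree of the component is within distance $3R$ of this set, so the set is connected in $H^{7R}$. There are at most $|\mathcal F|(4D^{7R})^L$ connected sets of size $L$ in $H^{7R}$. If the members of one are pairwise more than $2R$ apart, they are all bad with probability at most $D^{-10RL}$. The total is at most $|\mathcal F|2^{-L}$, which proves the claim.

Give each $P\in Y$ an *exit*. For a ruler, this is its root. Otherwise it is a node shared with a tree of $Y$ that has smaller $d$. Label each node $w$ with the lexicographic minimum, over the trees $P\in Y$ containing it, of
$$\bigl(d(P),\ \operatorname{dist}_P(w,\text{exit of }P)\bigr).$$
Let $w$ point toward the exit in the minimizing tree. Labels strictly decrease along pointers, and only the roots of rulers have no pointer.

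The union of each component is now partitioned into fewer than $L$ trees. Fact 5 merges them, and Fact 4 serves the resulting disjoint trees. ∎

We always apply this lemma to fresh random bits, after conditioning on all earlier steps. Trees that are not bad are *good*.

## 5 Auxiliary Procedures

### 5.1 Rounding with the Virtual Binary Tree

Fix a balanced binary search tree with keys $0,\dots,L$. It has at most $q$ levels. For an interval $I$ of keys, let $\operatorname{top}I$ be its shallowest key. This key is unique, because the lowest common ancestor of two keys lies between them. Throughout, a vertex counts as its own ancestor and descendant.

**Lemma 8.**

1. *If $x\in I$, then $\operatorname{top}I$ is an ancestor of $x$. Hence intervals with a common point have at most $q$ distinct tops.*
2. *If $x\le x'$ and $y\le y'$, then $\operatorname{top}[x,y]\le\operatorname{top}[x',y']$.*

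*Proof.* The lowest common ancestor of $x$ and $\operatorname{top}I$ belongs to $I$, so it equals $\operatorname{top}I$. If part 2 failed, both tops would lie in both intervals, contradicting uniqueness. ∎

In Sections 5.2–5.5, $\mathcal F$ is a $c$-family of depth at most $\ell$, with $c\ge L$. The integers $h,k\ge2$ satisfy $c\le h^k$. In particular, $\log c\le kh$.

A family has *spread* $R$ if each of its trees has depth at most $R\ell$ and lies in the union of a radius-$R$ ball of $H(\mathcal F)$.

A task *reduces with overhead $y$* to families $\mathcal G_1,\mathcal G_2,\dots$ if the following holds. An algorithm constructs these families in order and is given a schedule $S_i$ serving each one. At cost $y$, plus $O(1)$ executions of each $S_i$, it computes w.h.p. a schedule for the task of load at most $y+O(\sum_i\operatorname{load}S_i)$.

### 5.2 Procedure Sweep

**Lemma 9.** *Suppose a subfamily of $\mathcal F$ is partitioned into classes with $|B_r(P)|\le s$ for all $P$, where $r\ge6$. Put $r'=\lceil3r/2\rceil$. At cost $O(rq)$ we can compute, w.h.p.:*

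- *a refinement of the classes, with balls $B'_j$, in which each node meets at most $q$ new classes inside each old class;*
- *a set of trees called* anchors*, each carrying a* token*;*
- *a schedule $W$ of load $O(r)$ in which the roots of anchors with equal tokens reach one another;*
- *a set of bad trees and a schedule of load $O(1)$ serving them.*

*Every good tree $P$ satisfies the following.*

1. *The anchors in $B'_{2r-2}(P)$ carry at most $L^3$ distinct tokens.*
2. *The ball $B'_{r'}(P)$ contains an anchor or has at most $c^5s$ trees.*

*Proof.* **Sampling.** The *region* of $P$ is the union of the trees in $B_r(P)$. A node lies in at most $cs$ regions. In each layer $t=0,\dots,L$, every tree independently becomes a *relay* with probability
$$p=\frac1{(L+1)c^2s}.$$

Let $a=107r$. A node is *overloaded by layer $t$* if it lies in the regions of more than $a$ relays of layers at most $t$, counted with multiplicity. The mean of this count is at most $1/c$, so overload has probability at most $c^{-a}$. A relay of layer $t$ is *blocked* if its region contains a node overloaded by layer $t$. Each node lies in the regions of at most $a$ unblocked relays in total.

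Call $P$ bad if some tree in $B_{3r}(P)$ contains a node that is ever overloaded. This has probability at most $c^{6r+1-a}\le c^{-100r}$ and depends on bits within distance $5r$. Lemma 7 applies with $D=c^2$. If $P$ is good, no relay in $B_{2r}(P)$ is blocked.

**Tokens.** Each tree creates a token containing its name and independent fair bits $\xi_0,\dots,\xi_{L-1}$. Let $\operatorname{tok}_0(P)$ be the token created by $P$. For $t<L$, a *$t$-sender* is an unblocked relay $Q$ of layer $t$ for which $\operatorname{tok}_t(Q)$ exists and has $\xi_t=1$. Let $\operatorname{tok}_{t+1}(P)$ be the token of smallest name among those of the $t$-senders in $B_{2r}(P)$, if there is one.

Thus $\operatorname{tok}_t$ depends only on layers and token bits of index less than $t$. W.h.p. no token has all its bits equal to $1$, so there are no $(L-1)$-senders.

Let $v_j(P)$ be the largest $t$ for which $B_j(P)$ contains a $(t-1)$-sender, or $0$ if there is none. The anchors are the unblocked relays of layer $L$. An anchor $Q$ carries the token $\operatorname{tok}_{v_{2r}(Q)}(Q)$.

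**Implementation.** In $O(r)$ virtual rounds, nodes learn which relays are blocked and compute spanning trees of the unblocked regions. Let $W_0$ serve these trees, one layer after another. Its load is $O(a)$.

If $Q\in B_{2r}(P)$, the regions of $P$ and $Q$ intersect. By induction on layers, each unblocked relay of layer $t<L$ learns its $\operatorname{tok}_t$ during $W_0$. For the same reason, the root that created a token reaches the root of every anchor carrying it. We take $W$ to be the reverse of $W_0$ followed by $W_0$. Another $O(r)$ virtual rounds give every tree its tokens and its values $v_j$ for $j\le2r$.

**Classes.** Subdivide each class according to
$$\tau(P)=\operatorname{top}[v_{2r-2}(P),\,v_{2r}(P)].$$
If $P$ and $P_0$ share a node and an old class, then $B_{2r-2}(P)\subseteq B_{2r-1}(P_0)\subseteq B_{2r}(P)$. So the interval of $P$ contains $v_{2r-1}(P_0)$. Fixing $P_0$ and applying Lemma 8 gives the bound of $q$ new classes.

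**Property 1.** Fix $P$ and $t<L$, and condition on all layers and token bits of index less than $t$. For a token $z$, let $n_z$ count the trees $Q\in B_{2r-2}(P)$ with $\operatorname{tok}_t(Q)=z$. Put
$$\Phi_t=\sum_z\bigl(1-(1-p)^{n_z}\bigr).$$
For each $z$, consider the event that one of these $n_z$ trees is a relay of layer $t$ and that $z$ has $\xi_t=1$. These events are independent, and their probabilities sum to $\Phi_t/2$. If $\Phi_t>2L$, one occurs w.h.p. For good $P$, this forces $v_{2r-2}(P)>t$.

Consequently, w.h.p., $\Phi_t\le2L$ for every good $P$ and every $t\ge v_{2r-2}(P)$. The number of distinct values of $\operatorname{tok}_t$ among the layer-$L$ relays in $B_{2r-2}(P)$ is a sum of independent indicators with mean $\Phi_t$. W.h.p. it is at most $12L$ whenever $\Phi_t\le2L$.

An anchor $Q$ in the new class of $P$ has $v_{2r}(Q)\ge\tau(P)\ge v_{2r-2}(P)$. Summing over $t$ gives at most $12L^2\le L^3$ tokens.

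**Property 2.** The new classes do not depend on layer $L$. So w.h.p. every ball $B'_{r'}(P)$ with more than $L/p$ trees contains a relay of layer $L$. For good $P$, this relay is an anchor. Finally, $L/p\le c^5s$. ∎

### 5.3 Procedure Cover: Slowly Growing Classes

**Lemma 10.** *Suppose a subfamily of $\mathcal F$ is partitioned into classes, each node meets at most $\Gamma$ classes, and $|B_\rho(P)|\le h^\rho$ for all $P$, where $\rho\ge1$. Serving this subfamily reduces with overhead $O(\rho q)$ to one family of congestion $O(\Gamma\rho^3kh^3)$ and spread $O(\rho)$.*

*Proof.* Each $P$ has a radius $j<\rho$ with $|B_{j+1}(P)|\le h|B_j(P)|$. Choose one, and let $\sigma$ be the power of $h$ with $\sigma\le|B_j(P)|<h\sigma$. The *type* of $P$ consists of its class, $j$ and $\sigma$.

For each type, every tree of its class independently becomes a *center* with probability $\min(1,a/\sigma)$. Call $P$ bad if, for its own type, $B_j(P)$ has no center or $B_{j+1}(P)$ has more than $6ah^2$ centers. This has probability at most $2\cdot2^{-a}$. Lemma 7 therefore serves the bad trees for a suitable $a=O(\rho\log c)$.

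Each good $P$ chooses a path of length at most $j$, within its class, to a center of its type. For each type and center, take the union of all trees on the paths to that center. Output a BFS tree of this union from the center's root. Every good $P$ has all its nodes in one output tree, and the spread is $O(\rho)$.

By Observation 3, the centers of one type whose output trees contain a given node lie in $B_{j+1}(P)$ for a good $P$ of that type. There are at most $6ah^2$ of them. A node is used by at most $\Gamma\rho(\rho+1)$ types, which gives the congestion bound. ∎

### 5.4 Procedure Attach: Trees Near an Anchor

After Sweep, call a good tree $P$ *anchored* if $B'_{r'}(P)$ contains an anchor. Put $u=\lceil6\log L\rceil$.

**Lemma 11.** *Suppose Sweep was run with $r\ge5u$ and each node meets at most $\Gamma$ new classes. Serving the anchored trees reduces with overhead $(kr)^{O(1)}$ to two families of congestion $h^3\Gamma(kr)^{O(1)}$ and spread $(kr)^{O(1)}$.*

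*Proof.* The first family will connect each node of an anchored tree to a nearby token. The second will connect different tokens.

**Routes.** Let $A_j(P)$ be the set of tokens of the anchors in $B'_j(P)$. Since $r'+2u\le2r-2$, an anchored $P$ satisfies
$$1\le|A_{r'}(P)|\le|A_{r'+2u}(P)|\le L^3.$$
It can therefore choose $j\in[r',r'+u-1]$ with $|A_{j+1}(P)|\le2|A_j(P)|$. Let $\sigma$ be the power of two with $\sigma\le|A_j(P)|<2\sigma$. Its type consists of its new class, $j$ and $\sigma$.

For each $z\in A_j(P)$, fix a path of length at most $j$, within the class, from $P$ to an anchor with token $z$. For each node $x\in P$, fix a *route*: a simple path in $G$ from $x$ to that anchor's root, inside the trees of the chosen path.

By Observation 3, the routes of one type through a given node have at most $4\sigma$ distinct tokens. For one type and one token, at most $c^{2(j+1)}\cdot c\le h^m$ routes pass through a node, where $m=5rk$.

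**Merging routes.** Treat each pair of a type and a token separately. Give each route an independent rank in $\{0,\dots,m\}$ with $\Pr[\text{rank}\ge i]=h^{-i}$. The *owners* of a node are the routes of maximum rank through it.

Let $a\ge6$ be a parameter. If more than $ah$ routes through a node have rank at least $i<m$, the conditional probability that none has higher rank is at most $e^{-a}$. The expected number of rank $m$ is at most $1$. Hence
$$\Pr[\text{the node has more than }ah\text{ owners}]\le(m+1)2^{-a}.\tag{1}$$

Form a forest on the pairs $(\pi,w)$ in which route $\pi$ owns node $w$. Such a pair is a root if $w$ is the last node of $\pi$. Otherwise, let $w'$ follow $w$ on $\pi$. The parent is $(\pi,w')$ if $\pi$ owns $w'$. If it does not, the parent is $(\pi',w')$ for a fixed owner $\pi'$ of $w'$.

Each change of route strictly increases the rank, so a walk to a root follows at most $m+1$ routes. Map each component of the forest into $G$ and take a BFS tree of its image. Call these trees *connectors*. They have spread $R=O(mr)$, and each is rooted at the root of an anchor with the given token. For each $z\in A_j(P)$, every node of $P$ lies in a connector with token $z$ and the type of $P$.

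**Selecting connectors.** Keep each connector independently with probability $\min(1,a/\sigma)$, using a coin that belongs to its root route. A node of $P$ has at least $\sigma$ choices. The probability that none is kept is at most $e^{-a}$.

Call a node *crowded* for a type if it lies in more than $24a^2h$ kept connectors of that type. Unless an event in (1) occurs, the expected number is at most $4\sigma\cdot ah\cdot a/\sigma=4a^2h$. So crowding has probability at most $(4\sigma(m+1)+1)2^{-a}$. Discard every connector containing a node crowded for its type, and let $\mathcal G_1$ consist of the remaining kept connectors.

Call an anchored $P$ bad if one of its nodes lies in no connector of $\mathcal G_1$ with the type of $P$ and a token in $A_j(P)$. This event depends on ranks and coins within distance $O(R)$. A union bound over the $c^{O(R)}$ nodes in that range gives probability at most $c^{O(R)}2^{-a}$. For a suitable $a=O(R\log c)$, Lemma 7 serves these trees. The congestion of $\mathcal G_1$ is at most
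$$\Gamma u^2\cdot24a^2h\le h^3\Gamma(kr)^{O(1)}.$$

**Joining tokens.** In each remaining anchored tree $P$, every node selects one such connector, and with it a token in $A_j(P)$. Let $S_1$ serve $\mathcal G_1$, and put $X=S_1WS_1$. Any two nodes that selected the same token reach each other in $X$.

Consider a class and a pair of distinct tokens selected together in some tree of that class. The tree of smallest name in which this happens is the *representative* of the pair. One execution of $X$, between two virtual rounds, identifies the representatives.

For a representative $P$, every representative in $B'_u(P)$ represents a pair from $A_{r'+2u}(P)$. Each pair has one representative per class, so there are at most $L^6\le h^u$ of them. Apply Lemma 10 to the representatives with $\rho=u$. This gives the second family and then a schedule $S_2$ serving all representatives.

The schedule $XS_2X$ serves every remaining anchored tree. Indeed, suppose its nodes $x$ and $y$ selected tokens $z$ and $z'$. If $z=z'$, then $X$ suffices. Otherwise, $X$ takes the information of $x$ to a node of the representative that selected $z$. Then $S_2$ takes it to one that selected $z'$, and $X$ takes it to $y$. ∎

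### 5.5 Procedure Thin

**Lemma 12.** *Serving $\mathcal F$ reduces with overhead $(kq)^{O(1)}$ to $O(\log k)$ families of congestion $h^3q^{O(\log k)}$ and spread $(kq)^{O(1)}$.*

*Proof.* Begin with one class, $r_0=5u$ and $s_0=c^{2r_0}$. In stage $i$, run Sweep with $(r_i,s_i)$ and then Attach. Remove the trees that were bad in Sweep and the anchored trees.

Removing trees only shrinks balls. By Lemma 9, the remaining trees satisfy its hypothesis with
$$r_{i+1}=\lceil3r_i/2\rceil,\qquad s_{i+1}=c^5s_i.$$
After $i$ stages, each node meets at most $q^i$ classes.

Choose $I=O(\log k)$ with $(3/2)^I\ge k(2+I)$. Then $r_I\ge k(2r_0+5I)$, so
$$s_I=c^{2r_0+5I}\le h^{r_I}.$$
Apply Lemma 10 to the trees that remain after $I$ stages. The bounds follow from $r_I\le2^Ir_0=(kq)^{O(1)}$ and $(kq)^{O(1)}\le q^{O(\log k)}$. ∎

### 5.6 Procedure Split

In this subsection, virtual rounds refer to $\mathcal G$.

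**Lemma 13.** *Let $b\ge L$ and $K\ge1$. Let $\mathcal G$ have congestion at most $b$, depth less than $b$, and at most $b^K$ nodes per tree. At cost $O(K+q)$ we can compute, w.h.p., $b^{25}$-families $\mathcal G_0,\dots,\mathcal G_{L-1}$ of subtrees of its trees, with the following properties.*

1. *Each node belongs to at most $q$ of these families.*
2. *Suppose each $\mathcal G_t$ is served by a schedule of load at most $\Lambda$ that wakes only its own nodes. Then these schedules yield one of load $O(q\Lambda+q^2)$ serving $\mathcal G$.*

*Proof.* Write $x\to y$ if $y$ is an ancestor of $x$ in some tree, and $x\Rightarrow e$ if $x\to y\to e$ for some $y$. For each $x$, at most $b^4$ nodes $e$ satisfy $x\Rightarrow e$. Let $P_w$ denote the subtree of $P$ rooted at $w$.

**Sampling fragments.** There are $L$ layers, each with two halves. In each half, every pair of a tree and one of its nodes independently becomes a *head* with probability $1/b$. Roots are always heads. The *fragment* of a head consists of the nodes of its tree for which it is the nearest head ancestor. Each fragment is independently *active* with probability $b^{-4}$.

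Over all halves, the number of active fragments containing a node is a sum of independent indicators with mean at most $2Lb^{-3}\le1/b$. The node becomes overloaded when this number exceeds $a=33(K+1)$. An active fragment is blocked if it contains a node overloaded by its half. We serve the unblocked active fragments, one half after another, with total load $O(a)$.

Call $P$ bad if a tree within distance $2$ contains a node that is ever overloaded. With $D=b^{K+1}$, this has probability at most $D^3b^{-a}=D^{-30}$ and depends on bits within distance $3$. Lemma 7 serves the bad trees.

**Levels.** Let $Z_0$ contain all nodes of $\mathcal G$. In layer $t\in[0,L-1]$, each $x\in Z_t$ independently *fires* with probability $b^{-5}$. Put $e$ in $Z_{t+1}$ if $x\to y\to e$ for a firing $x$, with the two steps lying in unblocked active fragments of the first and second halves of the layer, respectively. Nodes learn their membership while these fragments are served.

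We have $\mathbb E|Z_{t+1}|\le\mathbb E|Z_t|/b$, so $Z_L$ is empty w.h.p. The *level* of $x$ is the largest $t$ with $x\in Z_t$.

*Claim.* W.h.p. the following holds for every good $P$, every $w\in P$ and every $t<L$. If at least $b^{24}$ nodes $e\in P_w$ have some $x\in Z_t$ with $x\Rightarrow e$, then $P_w$ intersects $Z_{t+1}$.

To prove the claim, condition on the earlier layers. For each such $e$, fix a route $x\to y\to e$ along two tree paths. It has at most $2b$ nodes. Every node $v$ on it satisfies $v\Rightarrow e$, and so lies on at most $b^4$ of the routes. Greedy selection therefore gives at least $b^{19}/2$ node-disjoint routes.

A route *succeeds* if $x$ fires and each of its two paths, in the corresponding half, has an active head at its top and no other head. This has probability at least
$$b^{-5}\Bigl(b^{-1}\,b^{-4}\,(1-1/b)^{b-1}\Bigr)^2\ge b^{-17}.$$
Disjoint routes succeed independently, so all fail with probability at most $e^{-b^2/2}$. If $P$ is good, the fragments of a successful route are unblocked. This proves the claim.

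**Times.** Let $f_1(w)$ be the maximum level of a node $x$ with $x\to w$. Define $f_2(w)$ in the same way using $\Rightarrow$. For a good $P$ and $w\in P$, put
$$\operatorname{lo}(P,w)=\max_{x\in P_w}\operatorname{level}(x),\qquad
\operatorname{hi}(P,w)=\min_{y\text{ an ancestor of }w\text{ in }P}f_2(y).$$
These values are computed in $O(1)$ virtual rounds. Since $x\to w\to y$ implies $x\Rightarrow y$, they satisfy
$$\operatorname{lo}(P,w)\le f_1(w)\le\operatorname{hi}(P,w)\le f_2(w).$$

Give $w$ the time $\operatorname{top}[\operatorname{lo}(P,w),\operatorname{hi}(P,w)]$ in $P$. All intervals of $w$ contain $f_1(w)$, so $w$ has at most $q$ distinct times. Both endpoints are nondecreasing toward the root. By Lemma 8, so are the times.

Let $\mathcal G_t$ consist of the maximal connected segments with time $t$. Its congestion is at most $b$. Consider a segment of $P$ with top $w$. Each of its nodes $e$ satisfies
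$$f_2(e)\ge t\ge\operatorname{lo}(P,w).$$
For every $t'\ge\operatorname{lo}(P,w)$, the subtree $P_w$ avoids $Z_{t'+1}$. By the claim, fewer than $b^{24}$ of its nodes have $f_2(e)=t'$. The segment thus has at most $Lb^{24}\le b^{25}$ nodes.

**The schedule.** Run the schedules for $\mathcal G_0,\dots,\mathcal G_{L-1}$ in order, with one hand-over round before each. A node with time $t$ wakes in the hand-over rounds indexed by ancestors of $t$ or of $t+1$ in the virtual tree.

If a child has time $t$ and its parent has time $t'>t$, both wake in hand-over round $\operatorname{top}[t+1,t']$. That round comes after the schedule of $\mathcal G_t$ and before that of $\mathcal G_{t'}$. So every node of a good tree reaches its root. Appending the reverse schedule and the cleanup schedule serves $\mathcal G$. ∎

## 6 Neighborhood Collection in Few Awake Rounds

We now combine Thin and Split and remove the assumption that virtual rounds are available.

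**Theorem 14.** *Let $\mathcal F$ be an $n$-family of depth at most $\ell$, with $\ell$ known, and put $\lambda=\log(\ell+1)+\log\log n$. In the sleeping LOCAL model, a schedule serving $\mathcal F$ can be computed w.h.p. Its load and the awake complexity of computing it are both $\lambda^{O(\sqrt{\log\log n})}$. The computation and the schedule take $\operatorname{poly}(n)$ rounds.*

*Proof.* Put $k=2^{\lceil\sqrt{\log\log n}\rceil}$. If $\lambda>k$, the claimed bound is at least $\log n$, and a spanning tree of $G$ suffices by Facts 4 and 5. So assume $\lambda\le k$.

For large $n$, we have $q\le k$ and $q^{O(\log k)}\le L$. Set $B=(\ell+1)L^{C'}$ for a sufficiently large constant $C'$, so that $\log B=O(\lambda)$.

**The recursion.** Consider a $c$-family with $c\ge L$, and suppose for now that its virtual rounds are available.

- *Case $c\le B^k$.* Apply Lemma 12 with $h=2$ and exponent $\lceil\log c\rceil=O(k^2)$. The resulting families have congestion $q^{O(\log k)}$. Serve them directly by Fact 4.
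- *Case $c>B^k$.* Apply Lemma 12 with exponent $k$ and $h=\lceil c^{1/k}\rceil>B$. Each resulting family has congestion at most $b=h^4$ and spread $k^{O(1)}$. Its trees therefore have at most $b^K$ nodes with $K=k^{O(1)}$, and one of its virtual rounds takes $k^{O(1)}$ virtual rounds of the original family. Apply Lemma 13. Solve the resulting $h^{100}$-families recursively, in separate fixed time windows.

Since $h^{100}\le c^{200/k}$, each level divides $\log c$ by at least $\sqrt k$. There are thus at most $2\sqrt{\log\log n}$ levels before the first case applies.

Each level multiplies the depth by $k^{O(1)}$, for a total factor of $(\log n)^{O(1)}$. By the choice of $C'$, all depths stay below $B$. As $B<b$, the depth hypothesis of Lemma 13 always holds.

**Supplying virtual rounds.** Each recursive call obtains its own virtual rounds by doubling. Let $\mathcal H$ be its input family. Form $\mathcal H_i$ by deleting, in every tree, the parent edge of each node whose depth is divisible by $2^i$. These are all $c$-families. The trees of $\mathcal H_0$ are single nodes, and $\mathcal H_i=\mathcal H$ for some $i=O(\lambda)$.

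Suppose $S_i$ serves $\mathcal H_i$, and let $E$ be one round in which all nodes of $\mathcal H$ are awake. A tree of $\mathcal H_{i+1}$ consists of one tree of $\mathcal H_i$ and others attached directly below it. So $S_iES_iES_i$ serves $\mathcal H_{i+1}$.

Use this schedule as the virtual round, first to distribute tree names and then to run the construction above on $\mathcal H_{i+1}$. Its output is $S_{i+1}$. The load of $S_{i+1}$ does not depend on that of $S_i$, because virtual rounds are used only during the construction.

**Awake complexity.** Let $\Lambda_d$ and $C_d$ bound the load and the awake complexity of a call with at most $d$ levels below it. Then $\Lambda_0,C_0\le\lambda^{O(\log k)}$.

In one doubling stage, a node takes part in $O(q\log k)$ recursive calls and sleeps through the others. Lemmas 12 and 13 give
$$\Lambda_d\le O(q\log k)\,\Lambda_{d-1}+k^{O(1)},$$
$$C_d\le O(\lambda)\bigl(k^{O(1)}\Lambda_d+O(q\log k)\,C_{d-1}\bigr).$$
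Both $q$ and $\log k$ are $O(\lambda)$. Hence
$$\Lambda_d,\ C_d\le\lambda^{O(d+\log k)}=\lambda^{O(\sqrt{\log\log n})}.$$

**Rounds and error probability.** Each level multiplies the number of calls and the length of a schedule by at most $(\lambda L)^{O(1)}$. Over all levels, this factor is $n^{o(1)}$. Each call makes $k^{O(1)}$ uses of schedules and of polynomial-time primitives, so the total number of rounds is polynomial. A union bound over all calls completes the proof. ∎

*Proof of Theorem 1.* We may assume $T\le n$. We construct schedules $U_i$ in which any two nodes at distance at most $2^i$ reach each other. The schedule $U_0$ is one round with all nodes awake.

After $O(1)$ executions of $U_i$, each node knows its radius-$2^{i+2}$ neighborhood. It can then compute its parent and depth in every depth-$2^{i+1}$ BFS tree containing it, with ties broken by identifiers. These trees, one per root, form an $n$-family. Theorem 14 gives a schedule serving them, which we take as $U_{i+1}$.

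After $\lceil\log T\rceil$ steps, one execution of the last schedule collects all $T$-neighborhoods. The extra factor $O(1+\log T)$ is absorbed in the stated bound. ∎

To simulate a randomized LOCAL algorithm, each node includes its random bits for that algorithm in the information it sends.

## 7 Sequential Greedy Problems in $O(\log\log n)$ Awake Rounds

We use the following result [3, Theorem 9]. Suppose nodes have colors in $[1,m]$, and each knows its BFS depth from a root of its monochromatic component. Then every O-LOCAL problem can be solved in $O(\log m)$ awake rounds and $O(mn)$ rounds. Theorem 2 therefore follows from the next lemma.

**Lemma 15.** *Such a coloring, with $m=O(\log^5n)$, can be computed w.h.p. in $O(\log\log n)$ awake rounds and $O(\log n)$ rounds.*

*Proof.* **Description.** Each node $v$ independently chooses a uniform layer $y(v)\in[0,L-1]$ and a priority $\delta(v)$ with $\Pr[\delta(v)\ge t]=2^{-t}$. W.h.p. all priorities are below $L$.

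Let $K_t(v)$ contain $v$ and every $x$ that has a walk $x=v_0,\dots,v_j=v$ with
$$y(v_0)<\dots<y(v_{j-1})<t.$$
Node $v$ wakes in the rounds indexed by ancestors of $y(v)$ or of $y(v)+1$, and in one final common round. By Lemma 8, information travels along all these walks, so $v$ learns every $K_t(v)$.

Let $\operatorname{tok}_t(v)$ be the smallest $x\in K_t(v)$ with $\delta(x)\ge t$, if there is one. Let $t(v)$ be the largest $t$ for which it exists, and call $\operatorname{tok}_{t(v)}(v)$ the token of $v$.

**Few tokens.** Put $N=2L^2(2L+1)$. We claim that w.h.p., for every node $w$ and $t=t(w)$, the neighbors of $w$ have fewer than $4N$ distinct values of $\operatorname{tok}_t$.

Fix $w$ and $t<L$, and put $M=\{x:\delta(x)\ge t+1\}$. Call $v$ *informed* if $K_t(v)$ intersects $M$. Condition on the layers and on the set of nodes with priority at least $t$. Each token then belongs to $M$ independently with probability $1/2$. So if there are $4N$ distinct tokens, w.h.p. at least $N$ neighbors of $w$ are informed.

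If $t(w)=t$, no informed neighbor has layer $t$, since otherwise $K_{t+1}(w)$ would intersect $M$. It remains to bound, for a fixed $M$, the fraction of *exceptional* layer assignments: those with at least $N$ informed neighbors of $w$, none of them in layer $t$.

In an exceptional assignment, choose a shortest witnessing walk for each informed neighbor. It contains that neighbor only at its end and has at most $L$ other nodes. A digraph of out-degree at most $L$ has an independent set containing a $1/(2L+1)$ fraction of its vertices. We can therefore choose $2L^2$ informed neighbors, none of which lies on another's walk.

Move any $L$ of these to layer $t$. They remain informed. No other node becomes informed, because layers below $t$ only lose nodes. The moved nodes are thus exactly the informed neighbors of $w$ in layer $t$ of the new assignment. Their old layers have at most $L^L$ possibilities, so each new assignment arises in at most $L^L$ ways. The fraction of exceptional assignments is at most
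$$L^L\Big/\binom{2L^2}{L}\le2^{-L}.$$
This proves the claim.

**Colors.** At the start, each node independently marks each of $16NL$ indices with probability $1/(4N)$. The marks travel with its identifier. After one exchange with its neighbors, $w$ chooses an index $i(w)$ marked by its own token and by no different token of a neighbor $v$ with $t(v)=t(w)$. Each index qualifies independently with probability at least $1/(16N)$, so one exists w.h.p.

Color $w$ with $(t(w),i(w))$. There are $16NL^2=O(\log^5n)$ colors. Adjacent nodes of the same color have the same token, and hence so does every monochromatic component.

Running the schedule in reverse delivers each node's color and neighbor list to the origin of its token. The origin computes BFS depths for the components with that token, and one forward execution returns them. The whole procedure uses $O(q)$ awake rounds and $O(L)$ rounds. ∎

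## 8 Conclusion

With randomness, unbounded messages and polynomially many rounds, every polylogarithmic-round LOCAL algorithm can be run with $(\log n)^{o(1)}$ awake rounds at every node. Under the same conditions, all O-LOCAL problems need only $O(\log\log n)$.

Theorem 1 does not match the $\Omega(\log T)$ lower bound. Can neighborhoods be collected with $\operatorname{poly}(\log T,\log\log n)$ awake rounds? Our recursion loses a factor at every level, so this would require a different way to combine the levels. It also remains to determine whether the simulation can be made deterministic, and whether it can run in $T\operatorname{polylog}n$ rounds.
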